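# A Counting Proof of Convergence for Optimal Scheduling in Multihop Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Bohacek compute optimal wireless schedules by adding one set of simultaneously active links per iteration. Their main result is that the algorithm converges geometrically for max-min throughput and, under a null-space condition, arithmetically for proportional fair throughput. This paper derives such rates from two inequalities and the fact that there are finitely many sets of links. With subproblems solved exactly, both metrics obey a geometric bound and an arithmetic bound, with constants exponential in the number of links. An example shows that exponential constants are unavoidable in general if the Lagrange multipliers may be chosen arbitrarily. The original max-min theorem also asserts that the optimality gap contracts at every iteration. That assertion is false, since the algorithm can stall. Contraction is proved here at every iteration that does not stall, and stalls are excluded when the multipliers are unique. In particular, under the null-space condition, the proportional fair gap contracts at every iteration before termination.**

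## I. Introduction

A network with $L$ links has $2^L$ ways to choose which links transmit, and a schedule divides time among these choices, called assignments. Wang and Bohacek [1] optimize over a small set of assignments and use the resulting Lagrange multipliers to select one more. Their main result [1, Theorems 6–8] states that this process converges to an optimal schedule and gives its rate. The proof takes ten lemmas. It uses a subsequence argument for convergence, a perturbation analysis of the multipliers for max-min throughput, and a separate cutting-plane analysis for proportional fairness.

The algorithm is a form of column generation, and finite termination of such methods is classical [2]–[4]. Liu, Yang, and Li [5] prove it for a closely related wireless algorithm. Rates are usually obtained by further analysis. For example, Lacoste-Julien and Jaggi [6] prove a geometric rate for the fully corrective Frank–Wolfe method using the pyramidal width of a polytope, and Zhou, Gupta, and Udell [7] transfer it to cutting-plane methods. Those rates require smoothness, which the max-min metric lacks.

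The point of this paper is that the rates in [1], whose constants depend on the network, need no further analysis. Two observations suffice.

- No assignment is added twice, so the optimality gap is zero after fewer than $2^L$ iterations.
- The gap takes its values in a finite set, so whenever it falls, it falls by at least a fixed factor.

The resulting proof treats both metrics at once in four short paragraphs. It uses no limits, curvature estimates, or bounds on the multipliers. Its ingredients are not new. The termination argument is the classical one, and the use of uniqueness to force strict progress has a counterpart in [7, Corollary 3.3]. The contribution is to obtain the rates from these ingredients alone.

One claim of [1] cannot be proved as stated. Its Theorem 7 asserts contraction at *every* iteration, but the gap can remain constant and positive for many iterations. Such stalling is familiar in column generation [8]. We give a counterexample, and we prove the asserted inequality at every iteration where the gap changes. At the remaining iterations no constant could make it true.

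Section II fixes the model, Section III states the results, and Section IV gives the examples. Section V concludes, and the proofs are collected in the Appendix. The main proof is in Section VI-B and needs only Sections II, III-B, and III-C.

## II. System Model and Problem Formulation

The model is that of [1]. There are $L$ links and a set $\Phi$ of $m\ge1$ flows. Flow $\phi$ has rate $f_\phi$ and follows a nonempty path $P(\phi)$. The routing matrix $A\in\{0,1\}^{m\times L}$ has $A(\phi,x)=1$ exactly when $x\in P(\phi)$, so $A^T\mathbf f$ is the vector of link loads. The *null-space condition* is that $A\boldsymbol\mu=0$ only for $\boldsymbol\mu=0$.

An *assignment* is an element $\mathbf v$ of $\overline{\mathcal V}=\{0,1\}^L$, and we write $N=2^L$. The assignment *serves* link $x$ if $v_x=1$ and $v_y=0$ for every link $y$ that conflicts with $x$. Its rate vector $\mathbf r(\mathbf v)$ has entry $R_x>0$ at each served link $x$ and zero elsewhere. The main proof uses only $\mathbf r(\mathbf v)\ge0$, so it also covers other interference models.

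For $\mathcal V\subseteq\overline{\mathcal V}$, the scheduling problem is

$$
\max_{\mathbf f,\boldsymbol\alpha}\ G(\mathbf f)\quad\text{subject to}\quad
A^T\mathbf f\le\sum_{\mathbf v\in\mathcal V}\alpha_{\mathbf v}\mathbf r(\mathbf v),\quad
\sum_{\mathbf v\in\mathcal V}\alpha_{\mathbf v}\le1,\quad \boldsymbol\alpha\ge0. \tag{1}
$$

Given weights $w_\phi>0$, the throughput metric $G$ is either

- the *max-min* metric $\min_\phi w_\phi f_\phi$, with domain $\mathbf f\ge0$, or
- the *proportional fair* metric $\sum_\phi w_\phi\log f_\phi$, with domain $\mathbf f>0$.

Call $\mathcal V$ *admissible* if (1) has a feasible point with $\mathbf f>0$. The maximum is then attained, and we denote it by $g(\mathcal V)$. Enlarging $\mathcal V$ preserves admissibility and cannot decrease $g$. The case $\mathcal V=\overline{\mathcal V}$ is the *full problem*.

## III. Optimal Scheduling

### A. Introduction

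Small sets of assignments are worth searching because one of them is optimal. This is [1, Theorem 1]. The convergence proof does not use it, but Section VI-A records the textbook Carathéodory argument.

*Theorem 1:* Some set $\mathcal V$ of at most $L$ assignments has $g(\mathcal V)=g(\overline{\mathcal V})$.

### B. Basics

Let $\mathcal V$ be admissible. By definition, $(\boldsymbol\mu,\lambda)\ge0$ is a pair of Lagrange multipliers for $\mathcal V$ if

$$
G(\mathbf f)-\boldsymbol\mu^TA^T\mathbf f+\lambda+\sum_{\mathbf v\in\mathcal V}\alpha_{\mathbf v}\left(\boldsymbol\mu^T\mathbf r(\mathbf v)-\lambda\right)\le g(\mathcal V)
$$

for all $\boldsymbol\alpha\ge0$ and all $\mathbf f$ in the domain of $G$. Such a pair exists, as the algorithm presupposes. Indeed, a concave program with affine constraints and finite value has multipliers whenever some feasible point is interior to the domain of the objective [9, Theorem 28.2].

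Each $\alpha_{\mathbf v}$ ranges over $[0,\infty)$, so the definition is equivalent to the two inequalities

$$
\boldsymbol\mu^T\mathbf r(\mathbf v)\le\lambda\qquad\text{for all }\mathbf v\in\mathcal V, \tag{2}
$$

$$
G(\mathbf f)\le g(\mathcal V)+\boldsymbol\mu^TA^T\mathbf f-\lambda\qquad\text{for all }\mathbf f\text{ in the domain of }G. \tag{3}
$$

Note that (3) depends on $\mathcal V$ only through the number $g(\mathcal V)$.

### C. Algorithm to Maximize the Throughput

The following is Algorithm 1 of [1] with zero tolerance. As in the text of [1], it stops when no assignment violates (2). Steps 2 and 3 are solved exactly, and any choices in them are made arbitrarily.

**Algorithm 1**

1. Choose an admissible $\mathcal V(0)$ and set $n=0$.
2. Find an optimal solution $(\mathbf f(n),\boldsymbol\alpha(n))$ of (1) and multipliers $(\boldsymbol\mu(n),\lambda(n))$ for $\mathcal V(n)$.
3. Find $\mathbf v(n)\in\overline{\mathcal V}$ maximizing $\boldsymbol\mu(n)^T\mathbf r(\mathbf v)$, and set $\Delta(n)=\boldsymbol\mu(n)^T\mathbf r(\mathbf v(n))-\lambda(n)$.
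4. If $\Delta(n)\le0$, stop. Otherwise set $\mathcal V(n+1)=\mathcal V(n)\cup\{\mathbf v(n)\}$, increase $n$ by one, and return to Step 2.

The iterates are held constant once the algorithm stops. The *gap* is

$$D(n)=g(\overline{\mathcal V})-g(\mathcal V(n)),$$

which is nonnegative and nonincreasing.

### D. Convergence

*Theorem 2 (main theorem):* For either metric, every run of Algorithm 1 has the following properties.

- **(a)** It stops at an iteration $n^*<N$ with an optimal solution of the full problem. Moreover, $D(n)\le\Delta(n)$ for all $n\le n^*$.
- **(b)** For all $n\ge1$,
$$D(n)\le D(0)\,e^{1-n/N}\le \frac{N D(0)}{n}.$$
- **(c)** There is a $\delta\in(0,1)$, depending only on the network and the metric, such that $D(n+1)<\delta D(n)$ whenever $D(n+1)\ne D(n)$.
- **(d)** If $n<n^*$ and $\mathcal V(n)$ has only one pair of multipliers, then $D(n+1)<\delta D(n)$.

*Corollary 3:* For the proportional fair metric under the null-space condition, $D(n+1)<\delta D(n)$ for all $n<n^*$.

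These statements compare with [1] as follows.

- Part (a) gives [1, Theorem 6]. The inequality $D(n)\le\Delta(n)$ also gives [1, Theorem 9], whose stopping tests are upper bounds on $\Delta(n)$.
- Part (b) gives [1, Theorem 8] without its null-space condition. With that condition, Corollary 3 improves its arithmetic rate to contraction at every iteration.
- Parts (b)–(d) are the corrected form of [1, Theorem 7]. The geometric bound (b) always holds, and the one-step inequality holds unless the algorithm stalls.

The constant $\delta$ is an extremum over a finite set and is not explicit. The same is true in [1, Lemma 20]. On the other hand, the arithmetic constant in [1] is expressed through the smallest singular value of $A$. The next theorem shows that a bound of this type also has a short proof. It is not needed for Theorem 2.

*Theorem 4:* Let $G(\mathbf f)=\sum_\phi\log f_\phi$ and assume the null-space condition. Let $\sigma$ be the smallest singular value of $A$, and let $R_{\max}$ and $R_{\min}$ be the largest and smallest of the $R_x$. Then for all $n\ge1$,

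$$
D(n)\le\frac{4K^2}{n},\qquad\text{where}\quad K=m+\frac{m^2LR_{\max}}{\sigma R_{\min}}.
$$

The proof is the standard Frank–Wolfe step [10]; see [11] for logarithmic objectives. It ends with the recurrence of [12], which [1] also uses.

## IV. Examples of Stalling

### A. A Four-Link Counterexample

Send one flow along unit-rate links $1,2,3,4$, where only consecutive links conflict. Identify each assignment with its set of active links, and start from $\{1,4\},\{2\},\{3\}$. The flow rate is $1/3$, whereas $\{1,3\}$ and $\{2,4\}$ achieve $1/2$.

Now add any one assignment. If it does not serve $\{2,4\}$, then no two of the links $2,3,4$ are ever served together. If it does, then no two of the links $1,2,3$ are. In both cases the rate remains $1/3$. Thus $D(1)=D(0)>0$ in every run, contradicting the inequality in [1, Theorem 7].

*Remark 5:* Stalls are excluded in [1] by its Theorem 4, which says that adding an assignment that violates (2) always increases the throughput. The proof there differentiates the optimal value with respect to the constraints, and so tacitly assumes that the multipliers are unique. Theorem 2(d) makes that assumption explicit.

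### B. Long Stalls

The failure is not confined to the first iteration, and the exponential constant in Theorem 2(b) is not an artifact of counting.

*Theorem 6:* For each even $k\ge4$, there is a network with $L=3k+1$ unit-rate links and one flow, and an admissible $\mathcal V(0)$, such that for either metric with unit weight:

- **(a)** every run has $D(k-1)=D(0)>0$;
- **(b)** some run has $D(M)=D(0)>0$, where $M=\binom{k}{k/2}\ge2^{(L-1)/3}/L$.

Hence, for this network, neither bound in Theorem 2(b) holds for all runs if $N$ is replaced by a number smaller than $M$. The initial set is a possible output of the greedy initialization in [1]. Part (b) uses a legal but unfavorable choice of multipliers, so it does not predict the behavior of any particular solver. Zhang and Sandholm [13] prove lower bounds in the same spirit for the double oracle algorithm.

## V. Conclusions

Convergence of the algorithm of [1], with geometric and arithmetic bounds for both metrics, follows from (2), (3), and the finiteness of $\overline{\mathcal V}$. Contraction at every iteration is false in general, but holds when the multipliers are unique.

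The general bounds necessarily have exponential constants, so they do not explain the small iteration counts observed in [1]. For max-min throughput, such an explanation would have to use the structure of the network, the initial set, or the way the multipliers are selected.

## VI. Appendix

### A. Proof of Theorem 1

Choose an optimal solution of the full problem with as few positive $\alpha_{\mathbf v}$ as possible, and suppose there are more than $L$. Then $\sum\gamma_{\mathbf v}\mathbf r(\mathbf v)=0$ for some nonzero $\boldsymbol\gamma$ supported on these assignments. Changing its sign if necessary, assume $\sum\gamma_{\mathbf v}\ge0$, so that some $\gamma_{\mathbf v}$ is positive.

Put $t=\min\{\alpha_{\mathbf v}/\gamma_{\mathbf v}:\gamma_{\mathbf v}>0\}$. The schedule $\boldsymbol\alpha-t\boldsymbol\gamma$ is nonnegative, gives the same link rates, uses no more time, and has fewer positive entries. This is a contradiction. ■

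### B. Proof of Theorem 2 and Corollary 3

*Proof of Theorem 2:*

(a) If $\Delta(n)>0$, then $\mathbf v(n)\notin\mathcal V(n)$ by (2). Since $\mathcal V(0)$ is nonempty, this happens fewer than $N$ times. Next, every feasible point $(\mathbf f,\boldsymbol\alpha)$ of the full problem satisfies

$$
\boldsymbol\mu(n)^TA^T\mathbf f\le\sum_{\mathbf v}\alpha_{\mathbf v}\,\boldsymbol\mu(n)^T\mathbf r(\mathbf v)\le\boldsymbol\mu(n)^T\mathbf r(\mathbf v(n))=\lambda(n)+\Delta(n).
$$

So (3) gives $G(\mathbf f)\le g(\mathcal V(n))+\Delta(n)$. Hence $D(n)\le\Delta(n)$, and in particular $D(n^*)=0$.

(b) We have $D(n)\le D(0)$ for $n<N$ and $D(n)=0$ for $n\ge N$, which gives the first inequality. The second is $t\le e^{t-1}$ at $t=n/N$.

(c) As $\mathcal V$ ranges over the admissible sets, $g(\overline{\mathcal V})-g(\mathcal V)$ takes finitely many nonnegative values. Choose $\delta\in(0,1)$ to exceed every quotient of one such value by a strictly larger one.

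(d) Suppose $D(n+1)=D(n)$, that is, $g(\mathcal V(n+1))=g(\mathcal V(n))$. Then $(\boldsymbol\mu(n+1),\lambda(n+1))$ satisfies (2) and (3) for $\mathcal V(n)$ as well. It satisfies the inequality in (2) at $\mathbf v(n)$, whereas $(\boldsymbol\mu(n),\lambda(n))$ violates it. So $\mathcal V(n)$ has two different pairs of multipliers, contrary to assumption. Now apply (c). ■

*Proof of Corollary 3:* Let $(\boldsymbol\mu,\lambda)$ be any multipliers for $\mathcal V(n)$. Feasibility and (2) give $\boldsymbol\mu^TA^T\mathbf f(n)\le\lambda$, so (3) holds with equality at $\mathbf f(n)$. Thus $\mathbf f(n)$ maximizes $G(\mathbf f)-(A\boldsymbol\mu)^T\mathbf f$ over $\mathbf f>0$, and therefore

$$
(A\boldsymbol\mu)_\phi=\frac{w_\phi}{f_\phi(n)},\qquad \lambda=(A\boldsymbol\mu)^T\mathbf f(n)=\sum_\phi w_\phi. \tag{4}
$$

Under the null-space condition these equations determine $(\boldsymbol\mu,\lambda)$, so Theorem 2(d) applies. ■

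### C. Proof of Theorem 4

Fix $n<n^*$ and drop the argument $n$ from $\mathbf f,\boldsymbol\alpha,\boldsymbol\mu,\lambda,\mathbf v$. The null-space condition implies that $L\le m$ and that every link carries a flow. By admissibility, every link $x$ is served by a member of $\mathcal V(n)$, so (2) and (4) give $\mu_xR_x\le\lambda=m$. Hence $1/f_\phi=(A\boldsymbol\mu)_\phi\le mL/R_{\min}$.

Put $\mathbf h=A(A^TA)^{-1}\mathbf r(\mathbf v)$. Then $A^T\mathbf h=\mathbf r(\mathbf v)$ and

$$\|\mathbf h\|_1\le\sqrt m\,\|\mathbf r(\mathbf v)\|_2/\sigma\le mR_{\max}/\sigma.$$

The numbers $z_\phi=h_\phi/f_\phi-1$ therefore satisfy

$$
\sum_\phi|z_\phi|\le K,\qquad \sum_\phi z_\phi=(A\boldsymbol\mu)^T\mathbf h-m=\Delta(n)\ge D(n).
$$

In particular $D(n)\le K$. Since $K\ge1$, the number $t=D(n)/(2K^2)$ satisfies $t\le1/2$ and $t|z_\phi|\le1/2$.

The vector $(1-t)\mathbf f+t\mathbf h$ has positive entries $f_\phi(1+tz_\phi)$. It is feasible for $\mathcal V(n+1)$, using the schedule $(1-t)\boldsymbol\alpha$ together with time $t$ on $\mathbf v$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,

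$$
D(n)-D(n+1)\ge\sum_\phi\log(1+tz_\phi)\ge tD(n)-t^2K^2=\frac{D(n)^2}{4K^2}.
$$

If $D(n+1)>0$, dividing by $D(n)D(n+1)$ gives $1/D(n+1)-1/D(n)\ge1/(4K^2)$. Summing these inequalities proves the bound whenever the gap is positive, and otherwise it is trivial. ■

### D. Proof of Theorem 6

The single flow crosses the links

$$a_1,c_1,b_1,\ a_2,c_2,b_2,\ \dots,\ a_k,c_k,b_k,\ d$$

in this order. Two distinct links conflict unless they lie together in one of the sets

$$
B_i=\{a_i,b_i\},\qquad C=\{c_1,\dots,c_k,d\},\qquad T_S=\{a_i:i\in S\}\cup\{c_i:i\notin S\},
$$

where $S\subseteq[k]=\{1,\dots,k\}$. Consecutive links of the path conflict, as they should. The link $b_i$ is compatible only with $a_i$, the link $d$ is compatible only with the $c_i$, and $a_i$ conflicts with $c_i$. Hence the set served by any assignment is contained in one of the displayed sets. Take

$$\mathcal V(0)=\{T_{[k]},\,C,\,\{b_1\},\dots,\{b_k\}\}.$$

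These $k+2$ sets partition the links and achieve rate $1/(k+2)$. The sets $B_1,\dots,B_k,C$ achieve rate $1/(k+1)$, so the rate $1/(k+2)$ is not optimal.

Suppose $\mathcal V\supseteq\mathcal V(0)$ and, for some $i$, no member of $\mathcal V$ serves $B_i$. Then each member serves at most one of the $k+2$ links $a_i,b_1,\dots,b_k,d$. Adding the constraints of these links shows that

$$\text{the optimal rate for }\mathcal V\text{ is }1/(k+2). \tag{5}$$

(a) No member of $\mathcal V(0)$ serves any $B_i$, and each added assignment serves at most one. Thus (5) applies to $\mathcal V(k-1)$.

(b) Let $s=k/2$ and list the $s$-element subsets of $[k]$ as $S_0,\dots,S_{M-1}$. We show by induction that the algorithm may add $T_{S_n}$ at iteration $n$. Since (5) applies to all the resulting sets, including $\mathcal V(M)$, this proves (b).

Let $S=S_n$ and define link prices $\mathbf p\ge0$ by

$$
p_{b_i}=1\ \ (\text{all }i),\qquad p_{a_i}=\frac1s\ \ (i\in S),\qquad p_{c_i}=\frac1{s(s-1)}\ \ (i\notin S),\qquad p_d=1-\frac1{s-1},
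$$

with all other prices zero. Every member of $\mathcal V(0)$ has total price $1$, so all the prices sum to $k+2$. If $|S'|=s$, then the complements of $S$ and $S'$ share $|S\cap S'|$ elements, so $T_{S'}$ has price

$$
|S\cap S'|\left(\frac1s+\frac1{s(s-1)}\right)=\frac{|S\cap S'|}{s-1}.
$$

This is at most $1$ for $S'\ne S$. Thus every member of $\mathcal V(n)$ has price at most $1$, and (2) holds for $(\mathbf p,1)$ and its positive multiples.

It remains to check (3), using (5). For $G(f)=f$, take $(\boldsymbol\mu,\lambda)=(\mathbf p,1)/(k+2)$, and (3) is an identity. For $G(f)=\log f$, take $(\boldsymbol\mu,\lambda)=(\mathbf p,1)$, and (3) is $\log u\le u-1$ at $u=(k+2)f$. So these pairs are multipliers for $\mathcal V(n)$.

Finally, $T_S$ has price $1+1/(s-1)$. This is the largest price of any $T_{S'}$, since $T_S$ contains every $a_i$ and $c_i$ of positive price. The set $C$ has price $1$, and each $B_i$ has price at most $1+1/s$. Hence $\Delta(n)>0$, and $T_S$ is a valid choice in Step 3. ■
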